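# Tensor-Train Rank Selection with AIC: Consistency Only at Order Three and Rank at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank models for binary tensors, such as the missing propensity model of conformalized tensor completion, require a choice of rank. Sun and Chen (2024) observed in simulations that the Akaike information criterion (AIC) recovers the tensor-train rank. We determine when this is true, for independent binary entries, growing dimension and incoherent maximum likelihood fits with a common tensor-train rank. AIC is consistent over every fixed range of candidates if and only if the tensor has order three and its true rank is at least three. In every other case, given enough candidates, it overestimates the rank with probability tending to one. The classification does not depend on the link function or on the entries of the true tensor. Replacing the multiplier 2 in AIC by the order $K$ always restores consistency, and the critical multiplier is $\log K+O(\log\log K)$. The proofs bound the likelihood ratio above and below by treating it as the ground state energy of a spin glass.

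## 1 Introduction

Binary tensors arise as multilayer networks, as relational databases, and as the masks that record which entries of an array are missing. Conformal prediction for matrix and tensor completion (Gui et al., 2023; Sun and Chen, 2024) fits a low-rank model to such a mask in order to weight the calibration entries. Sun and Chen use the tensor-train (TT) format (Oseledets, 2011) and select its rank by an information criterion. They report that AIC finds the true rank, whereas the Bayesian information criterion (BIC) often falls short of it. This reverses the classical picture, in which AIC overfits and BIC is consistent.

Existing theory does not explain the observation. Bai et al. (2018) showed that AIC can be consistent in high-dimensional principal component analysis, where the gain from a spurious component is an extreme eigenvalue. For tensors there is no such formula. Zhou et al. (2022) propose a BIC for the TT rank. The consistency results of Shi et al. (2019) for binary relational tensors and of Si et al. (2022) for TT regression use penalties with diverging factors. AIC has no such slack. Its behavior depends on the constant in the likelihood ratio at a singular point of the model, where chi-squared asymptotics fail (Drton, 2009).

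In this paper, we ask for which orders and ranks AIC is consistent. The answer is order three with rank at least three, a region that contains all the simulations of Sun and Chen. We also give a criterion that works at every order, and find the leading term of the minimal penalty, in the spirit of Birgé and Massart (2007), as the order grows. To our knowledge, these are the first TT rank selection results with explicit constant multipliers.

The key observation is that a spare rank lets several factors adapt to the noise jointly. We bound the resulting gain from above by Gaussian comparison. For rank-one tensors this is the Sudakov–Fernique bound; see Dartois and McKenna (2026), who also discuss the $\sqrt{K\log K}$ growth of the rank-one maximum. For matrix-valued factors we use the asymptotic symmetry of overlaps, which goes back to Panchenko (2018) and also underlies a recent matrix Gordon inequality (arXiv:2612.20278). Our lower bounds adapt the incremental optimization of Subag (2021) and Huang and Sellke (2023). The main new step is to make both bounds independent of the Fisher information, which varies from entry to entry, while keeping them close enough to decide every case.

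Section 2 states the model and the criteria, and Section 3 the results. Section 4 compares them with the reported simulations, and Section 5 concludes. All proofs are in the supplementary material.

### 1.1 Notation

Calligraphic letters denote tensors in $(\mathbb R^d)^{\otimes K}$, with $K\ge3$. The Frobenius, entrywise maximum, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\infty$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

The unfolding $\mathcal B_{(k)}$ is the $d\times d^{K-1}$ matrix with rows indexed by mode $k$. Its column space and rank are the *mode span* and *mode rank*. The separation $\mathcal B^{\langle k\rangle}$ is the $d^k\times d^{K-k}$ matrix with rows indexed by the first $k$ modes. A tensor has TT rank at most $m$ if all its separations have rank at most $m$. Its mode ranks are then at most $m^2$. The coherence $\mu(\mathcal B)$ is $d$ times the largest diagonal entry of the projectors onto the mode spans.

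## 2 Method

### 2.1 Missing Propensity Model

We use the Bernoulli model of Sun and Chen (2024). The training mask $\mathcal W$ has independent entries in $\{-1,1\}$, with
$$\mathrm P(\mathcal W_i=1)=p(\mathcal B^*_i),\qquad p(x)=\frac{q}{1+e^{-2h(x)}} .$$
Here $q\in(0,1]$ is the split probability, and $h$ is twice continuously differentiable with $h'>0$. We write $\ell(\mathcal B)$ for the negative log-likelihood. Limits are taken as $d\to\infty$, with $K$, $q$ and $h$ fixed.

**Assumption 2.1.** There are fixed $r\ge1$, $\xi_0$ and $\mu_0$ such that every separation of $\mathcal B^*$ has rank $r$, $\|\mathcal B^*\|_\infty\le\xi_0$ and $\mu(\mathcal B^*)\le\mu_0$. The smallest nonzero singular value $\lambda_*$ of the separations satisfies $\lambda_*/\sqrt d\to\infty$.

The noise level is of order $\sqrt d$, so the last condition is weak. No condition number is assumed.

### 2.2 Rank Selection Criteria

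Fix $\xi>\xi_0$ and a sequence $\mu_d$ with $\mu_d/\log d\to\infty$ and $\mu_d/\sqrt d\to0$. The model of rank $m$ is
$$\mathbb M_m=\{\mathcal B:\ \text{TT rank}\le m,\ \|\mathcal B\|_\infty\le\xi,\ \mu(\mathcal B)\le\mu_d\}.$$
The coherence bound is our addition. It keeps a fit from matching individual fibers of the mask.

Let $f_k(m)=m$ for $k\in\{1,K\}$ and $f_k(m)=m^2$ otherwise, and let $f=\sum_kf_k$. For a fixed $R\ge r$, let $\hat r_\kappa$ minimize
$$2\inf_{\mathcal B\in\mathbb M_m}\ell(\mathcal B)+\kappa\,\{f(m)\,d-(K-1)m^2\}\qquad\text{over }1\le m\le R .$$
The choices $\kappa=2$ and $\kappa=K\log d$ give the P-AIC and P-BIC of Sun and Chen (2024, Remark 3.2), which in this model are AIC and BIC.

## 3 Main Results

Assumption 2.1 is in force throughout.

### 3.1 Consistency

**Theorem 3.1.**

(a) *If $K=3$ and $r\ge3$, then $\mathrm P(\hat r_2=r)\to1$ for every $R\ge r$.*

(b) *In each of the following cases, $\mathrm P(\hat r_2>r)\to1$:*

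- *$K=3$, $r\le2$ and $R\ge r+1$;*
- *$K=4$ and $R\ge r+(2r+1)^3$;*
- *$K\ge5$ and $R\ge7r$.*

Call $\kappa$ *sufficient at order $K$* if $\mathrm P(\hat r_\kappa=r)\to1$ for all $r\le R$ and all sequences $\mathcal B^*$ satisfying Assumption 2.1. Let $\kappa_K$ be the infimum of the sufficient multipliers.

**Theorem 3.2.** *The multiplier $\kappa=K$ is sufficient at every order $K\ge3$. As $K\to\infty$,*
$$\kappa_K=\log K+O(\log\log K).$$

In particular, no constant can replace 2 at all orders.

### 3.2 Likelihood Ratio Bounds

Define the deviance gain and the rescaled likelihood ratio for $s$ spare ranks by
$$\Lambda_m=2\ell(\mathcal B^*)-2\inf_{\mathbb M_m}\ell,\qquad G_s=(\Lambda_{r+s}-\Lambda_r)/d .$$
Put $\nu_k=f_k(r+s)-f_k(r)$ and $\nu=\sum_k\nu_k$. The criterion prefers $r$ to $r+s$ when $G_s<\kappa\nu-O(1/d)$. A chi-squared approximation would predict $G_s\to\nu$.

**Proposition 3.3.** *In probability, $\Lambda_m/d\to-\infty$ for $m<r$, and $\Lambda_r/d\to f(r)$. For fixed $s\ge1$, the following bounds hold up to additive $o_{\mathrm P}(1)$ terms. For every $K\ge3$,*
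$$G_s\le\Big(\sum_k\sqrt{\nu_k}\Big)^2,\tag{1}$$
$$G_s\le\nu\,\frac{\log(9K/\zeta^2)}{(1-\sqrt2\,\zeta)^2}\qquad(0<\zeta<1/2),\tag{2}$$
$$G_s\ge4\Big(\sum_k\sqrt{f_k(s)\,\theta_k(1-\theta_k)}\Big)^2\qquad\Big(\theta_k>0,\ \sum_k\theta_k=1\Big).\tag{3}$$
*For $K=3$,*
$$G_s\le s\Big(\frac{s}{1-2\gamma}+\frac{2r}{1-\gamma}+\frac2\gamma\Big)\qquad(0<\gamma<1/2),\tag{4}$$
$$G_1\ge\frac{(6\sqrt r+5\sqrt2+4)^2}{27}.\tag{5}$$

**Remark 3.4 (Inconsistency of BIC).** Let $K=3$, $r\ge3$ and $\mathcal B^*=\lambda\sum_{j\le r}v_j^{\otimes3}$, where $\lambda^2=d\sqrt{\log d}$ and the $v_j$ are normalized indicators of disjoint sets of size $\lfloor d/r\rfloor$. AIC is consistent by Theorem 3.1. However, $\ell(0)-\ell(\mathcal B^*)$ has mean and variance $O(\lambda^2)$, and $\Lambda_R=O_{\mathrm P}(d)$. All differences in fit are therefore $o_{\mathrm P}(d\log d)$, and BIC selects rank one with probability tending to one.

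## 4 Comparison with Reported Simulations

Table 1 evaluates (5), and (4) with $\gamma=0.3$, for one spare rank at order three.

| True rank $r$ | Chi-squared value $\nu$ | Lower bound on $G_1$ | Upper bound on $G_1$ | AIC penalty $2\nu$ |
|---|---|---|---|---|
| 1 | 5 | 10.79 | 12.03 | 10 |
| 2 | 7 | 14.16 | 14.89 | 14 |
| 3 | 9 | 17.06 | 17.74 | 18 |
| 4 | 11 | 19.71 | 20.60 | 22 |

*Table 1: Gain and penalty for one spare rank, in units of $d$.*

Sun and Chen (2024, Table S.2) simulate $K=3$ and $r\in\{3,5,7,9\}$. Under the Bernoulli model with $d=80$ and $d=100$, AIC selects the true rank in all their repetitions, in agreement with Theorem 3.1(a). Table 1 shows that their smallest rank is the first at which the penalty exceeds the gain.

## 5 Conclusion

The success of AIC for the TT rank is real, but over unrestricted candidate ranges it is confined to order three and rank at least three. The multiplier $K$ is a safe replacement, and it detects signals that BIC misses.

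Our results have two main limitations. First, they concern independent masks, equal dimensions and a common TT rank; the Ising pseudo-likelihood is not covered. Second, they concern global likelihood maximizers under a coherence bound, which a local method such as Riemannian gradient descent need not find. The exact value of $\kappa_K$ at a fixed order also remains open.

---

# SUPPLEMENTARY MATERIAL

Section A proves Proposition 3.3 and the two theorems. Section B proves two Gaussian lemmas used in Section A.

## A Proofs of Theorems and Propositions

"Bounded" means bounded as $d\to\infty$, and $\mathcal Z$ has independent $N(0,1)$ entries. We use the standard symmetrization, contraction, Dudley, Sudakov–Fernique and Poincaré inequalities (Boucheron et al., 2013).

Tensors with norm at most one and bounded mode ranks have $\varepsilon$-nets of size $(C/\varepsilon)^{Cd}$, obtained by covering their Tucker factors and cores. By Dudley's inequality, the supremum over these tensors satisfies
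$$\mathrm E\sup_{\mathcal T}|\langle\mathcal Y,\mathcal T\rangle|\le C\sqrt d\tag{S.1}$$
whenever $\mathcal Y$ has independent centered entries with bounded sub-Gaussian norms.

### A.1 Reduction to a Gaussian Problem

*Step I: Localization.* Write $\mathcal B=\mathcal B^*+\mathcal D$, $y_i=\mathbf 1\{\mathcal W_i=1\}-p(\mathcal B_i^*)$ and $\psi_i(x)=\operatorname{logit}p(\mathcal B^*_i+x)-\operatorname{logit}p(\mathcal B^*_i)$. Then
$$\ell(\mathcal B^*)-\ell(\mathcal B)=\sum_iy_i\psi_i(\mathcal D_i)-\sum_i\mathrm{KL}\big(p(\mathcal B_i^*),p(\mathcal B_i)\big).$$
On $\mathbb M_m$, the $\psi_i$ are uniformly Lipschitz and the second sum is at least $c_0\|\mathcal D\|^2$. By symmetrization, contraction and (S.1), the first sum has expected supremum at most $Ct\sqrt d$ over $\|\mathcal D\|\le t$. Apply Markov's inequality on dyadic shells. With probability at least $1-C/M$,
$$\ell(\mathcal B^*)-\ell(\mathcal B)\le-c_0\|\mathcal D\|^2/2\qquad\text{whenever }\|\mathcal D\|\ge M\sqrt d .$$
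If $m<r$, then $\|\mathcal D\|\ge\lambda_*$ on $\mathbb M_m$, so $\Lambda_m/d\to-\infty$. If $m\ge r$, then $\mathcal B^*\in\mathbb M_m$, and on this event we may restrict to
$$\mathbb D_m=\{\mathcal D:\mathcal B^*+\mathcal D\in\mathbb M_m,\ \|\mathcal D\|\le M\sqrt d\}.$$

*Step II: Quadratic approximation.* Let $P_k$ project mode $k$ onto the mode span of $\mathcal B$. Then
$$\mathcal D=P_1\cdots P_K\mathcal D+\sum_kP_1\cdots P_{k-1}(I-P_k)\mathcal D,\qquad (I-P_k)\mathcal D=-(I-P_k)\mathcal B^* .$$
Each term has norm at most $\|\mathcal D\|$. At least $K-1$ of its mode spans lie in those of $\mathcal B$ or $\mathcal B^*$. Hence, uniformly on $\mathbb D_m$,
$$\|\mathcal D\|_\infty\le(K+1)(\mu_d/d)^{(K-1)/2}\|\mathcal D\|=o(1).\tag{S.2}$$
Let $\eta_i=y_i\psi_i'(0)$ and $\sigma_i^2=\operatorname{Var}\eta_i$. The $\sigma_i$ are bounded above and away from zero. On the range (S.2), the function $\psi_i(x)-\psi_i'(0)x$ is $o(1)$-Lipschitz, and the $i$th divergence is $(\frac12+o(1))\sigma_i^2\mathcal D_i^2$. By contraction again, the restricted deviance gain equals
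$$\sup_{\mathbb D_m}\{2\langle\eta,\mathcal D\rangle-\|\sigma\mathcal D\|^2\}+o_{\mathrm P}(d),$$
where $\sigma\mathcal D$ is the entrywise product.

*Step III: Gaussian replacement.* The supremum is convex and $2M\sqrt d$-Lipschitz in $\eta$. Its variance is therefore $O(d)$, and the same holds with $\sigma\mathcal Z$ in place of $\eta$. We compare the two means by interpolation, as in Carmona and Hu (2006).

Replace $\mathbb D_m$ by an $\varepsilon'\sqrt d$-net of size $e^{O(d)}$, at a cost of $C_M\varepsilon'd$ by (S.1). Replace the maximum by $F=\beta^{-1}\log\sum\exp(\beta\,\cdot)$, at a cost of $O(d/\beta)$. With $\mathrm G$ the associated Gibbs average, $|\partial_i^3F|\le C\beta^2\mathrm G|\mathcal D_i|^3$. A bounded change in one coordinate changes the Gibbs weights by bounded factors. Along the path $\sqrt t\,\eta+\sqrt{1-t}\,\sigma\mathcal Z$, Taylor expansion in $\eta_i$ and integration by parts in $\mathcal Z_i$ cancel the second-order terms. This leaves
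$$\Big|\frac{\mathrm d}{\mathrm dt}\mathrm EF\Big|\le C_\beta\,\mathrm{EG}\sum_i|\mathcal D_i|^3=o(d)$$
by (S.2). Letting $d\to\infty$, then $\beta\to\infty$, then $\varepsilon'\to0$ shows that the means differ by $o(d)$.

*Step IV: Blocks.* The mode-$k$ slices of $\mathcal B^*$ lie in a max-norm ball of a space of dimension at most $r^2$. Given $\varepsilon>0$, the indices of each mode thus split into boundedly many blocks, within which slices differ by at most $\varepsilon$ entrywise. So there is a positive $\bar\sigma$, constant on products of blocks, with $\|\sigma-\bar\sigma\|_\infty\le C\varepsilon$. By (S.1), substituting $\bar\sigma$ for $\sigma$ changes the mean by at most $C_M\varepsilon d$.

It therefore suffices to bound
$$\Gamma_m=\sup_{\mathbb D_m}\{2\langle\mathcal Z,\bar\sigma\mathcal D\rangle-\|\bar\sigma\mathcal D\|^2\}$$
in probability, and then let $\varepsilon\to0$ and $M\to\infty$.

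We use the following notation in the rest of Section A.

- $\mathbb U_k$ is the mode-$k$ span of $\mathcal B^*$.
- $\mathbb H_{k,a}$ consists of the vectors supported on block $a$ of mode $k$ and orthogonal to $\mathbb U_k$. Its projector is $P_{k,a}$, and $\Pi_k=\sum_aP_{k,a}$.
- $\mathbb F_k=\ker\Pi_k$ is spanned by the restrictions of $\mathbb U_k$ to blocks, so it has bounded dimension.
- $S_{k,a}$ is entrywise multiplication by the slice of $\bar\sigma$ in block $a$ of mode $k$.
- $\mathbb A_k$ and $\mathbb B_k$ are the column and row spaces of $\mathcal B^{*\langle k\rangle}$, with $\mathbb A_0=\mathbb B_K=\mathbb R$. The space $\mathbb L_k=\mathbb A_{k-1}\otimes\mathbb B_k$ lies in $\bigotimes_{j\ne k}\mathbb U_j$ and has dimension $f_k(r)$.
- The tangent space $\mathbb T$ is the sum over $k$ of the spaces $\{\mathcal N:\text{the rows of }\mathcal N_{(k)}\text{ lie in }\mathbb L_k\}$. It has dimension at most $f(r)d$, and its elements have bounded mode ranks.

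Any block-diagonal map on a mode commutes with multiplication by $\bar\sigma$.

### A.2 Proof of Proposition 3.3: Upper Bounds

Let $s\ge0$ and $\mathcal D\in\mathbb D_{r+s}$. All estimates below are uniform in $\mathcal D$. Write $\bar\sigma\mathcal D=\bar\sigma\mathcal N+\mathcal T$, with $\mathcal N\in\mathbb T$ and $\mathcal T\perp\bar\sigma\mathbb T$. Then $\mathcal T$ has bounded mode ranks and norm $O(\sqrt d)$. The component $\bar\sigma\mathcal N$ contributes to $\Gamma_{r+s}$ at most a chi-squared variable with $\dim\mathbb T$ degrees of freedom. Consequently,
$$\langle\mathcal Z,\mathcal T\rangle\le\sqrt{Vd}\,\|\mathcal T\|+o_{\mathrm P}(d)\quad\Longrightarrow\quad\Gamma_{r+s}\le(f(r)+V)d+o_{\mathrm P}(d).\tag{S.3}$$

*A rank count.* Let $\hat{\mathbb A}_k$ be the column space of $\mathcal B^{\langle k\rangle}$. Every unit vector of $\mathbb A_k$ is within $\|\mathcal D\|/\lambda_*=o(1)$ of $\hat{\mathbb A}_k$. Hence $\mathbb A_k'=\mathbb A_k\oplus(\hat{\mathbb A}_k\cap\mathbb A_k^\perp)$ has dimension at most $r+s$, and its projector is within $o(1)$ of that of $\hat{\mathbb A}_k$. Define $\mathbb B'_k$ likewise, and put $\mathbb L'_k=\mathbb A'_{k-1}\otimes\mathbb B'_k\supset\mathbb L_k$.

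Let $Q_{k,a}$ project onto $(S_{k,a}\mathbb L_k)^\perp$. The rows of $P_{k,a}\mathcal T_{(k)}$ lie in this space, because $\mathcal T\perp\bar\sigma\mathbb T$. The rows of $P_{k,a}\mathcal N_{(k)}$ lie in $\mathbb L_k$. Therefore
$$P_{k,a}\mathcal T_{(k)}=P_{k,a}\mathcal D_{(k)}S_{k,a}Q_{k,a}.$$
The rows of $P_{k,a}\mathcal D_{(k)}=P_{k,a}\mathcal B_{(k)}$ lie in $\hat{\mathbb A}_{k-1}\otimes\hat{\mathbb B}_k$. Projecting them onto $\mathbb L'_k$ in the last display produces a matrix $N_{k,a}$ with rows in $S_{k,a}\mathbb L'_k\ominus S_{k,a}\mathbb L_k$. Thus
$$\operatorname{rank}N_{k,a}\le\nu_k,\qquad\|P_{k,a}\mathcal T_{(k)}-N_{k,a}\|_*=o(\sqrt d).\tag{S.4}$$
Apply Lemma B.1 to the decompositions $\mathbb F_k\oplus\bigoplus_a\mathbb H_{k,a}$. The spaces $\mathbb F_k$ contribute $O(\sqrt d)$, and Cauchy–Schwarz over the blocks gives
$$\langle\mathcal Z,\mathcal T\rangle\le\sqrt d\sum_k\Big(\sum_a\|N_{k,a}\|_*^2\Big)^{1/2}+o_{\mathrm P}(d).\tag{S.5}$$

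*Proof of (1).* By (S.4), the $k$th summand is at most $\sqrt{\nu_k}\,\|\Pi_k\mathcal T\|+o(\sqrt d)$. So (S.3) holds with $V=(\sum_k\sqrt{\nu_k})^2$. For $s=0$ this gives $\Gamma_r\le f(r)d+o_{\mathrm P}(d)$. The matching lower bound on $\Gamma_r$, needed to pass from $\Gamma_{r+s}$ to $G_s$, is proved in Section A.3.

*Proof of (2).* Let $\mathbb K_j$ consist of the tensors $\mathcal Y$ with $\|\mathcal Y\|\le1$ and $\operatorname{rank}P_{k,a}\mathcal Y_{(k)}\le2^j\nu_k$ for all $k,a$. Let
$$w_j=\limsup_d\ d^{-1/2}\,\mathrm E\sup_{\mathbb K_j}\langle\mathcal Z,\mathcal Y\rangle .$$
Lemma B.1 and concentration give $w_j\le\sqrt{2^jK\nu}$.

In each $\mathbb H_{k,a}$, cover the orthonormal frames with $\min(2^j\nu_k,\dim\mathbb H_{k,a})$ columns to accuracy $\zeta/\sqrt K$ in operator norm. By the volume bound, at most $(3\sqrt K/\zeta)^{2^j\nu d}$ tuples of frames are needed. Each tuple defines a projector $Q=Q_1\cdots Q_K$ of bounded rank, where $Q_k$ projects mode $k$ onto $\mathbb F_k$ plus the chosen frames. For $\mathcal Y\in\mathbb K_j$, some tuple satisfies
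$$\|\mathcal Y-Q\mathcal Y\|^2\le\sum_k\|(I-Q_k)\mathcal Y\|^2\le\zeta^2 ,$$
and then $\mathcal Y-Q\mathcal Y\in\zeta\mathbb K_{j+1}$. Gaussian concentration of each $\|Q\mathcal Z\|$ now yields
$$w_j\le\sqrt{2^j\nu\log(9K/\zeta^2)}+\zeta w_{j+1}.$$
Iterating shows that $w_0^2$ is at most the right side of (2).

Finally, project each mode of $\mathcal T$ onto $\mathbb F_k$ plus the column spaces of the $N_{k,a}$. By (S.4), this moves $\mathcal T$ by $o(\sqrt d)$ and into $\|\mathcal T\|\mathbb K_0$. By (S.1) and concentration, (S.3) holds with $V=w_0^2$.

*Proof of (4).* Let $K=3$, so that $\nu_1=\nu_3=s$ and $\nu_2=s^2+2rs$. Let $\rho_1$ be the sum over $a$ of the $s^2$ largest squared singular values of $N_{2,a}$, and let $\rho_2$ be the sum of the remaining ones. Put $\rho_3=\|\Pi_1\mathcal T\|^2+\|\Pi_3\mathcal T\|^2$. Then (S.5) gives
$$\langle\mathcal Z,\mathcal T\rangle\le\sqrt d\,\big(s\sqrt{\rho_1}+\sqrt{2rs\rho_2}+\sqrt{2s\rho_3}\big)+o_{\mathrm P}(d).$$
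Clearly $\rho_1+\rho_2\le\|\mathcal T\|^2+o(d)$.

The projector $\Pi_1\otimes\Pi_3$ commutes with $S_{2,a}$ and maps $\mathbb L_2'$ to a space of dimension at most $s^2$. So $N_{2,a}(\Pi_1\otimes\Pi_3)$ has rank at most $s^2$, and the Eckart–Young theorem gives
$$\rho_2\le\|\mathcal T\|^2-\|\Pi_1\Pi_3\mathcal T\|^2+o(d).$$
Since $\rho_3\le\|\mathcal T\|^2+\|\Pi_1\Pi_3\mathcal T\|^2$, we have $\rho_2+\rho_3\le2\|\mathcal T\|^2+o(d)$. Combining the two constraints,
$$(1-2\gamma)\rho_1+(1-\gamma)\rho_2+\gamma\rho_3\le\|\mathcal T\|^2+o(d).$$
Weighted Cauchy–Schwarz gives (S.3) with $V$ equal to the right side of (4). ∎

### A.3 Proof of Proposition 3.3: Lower Bounds

We construct a deterministic perturbation and rotate it toward the noise.

Discard the blocks of size less than $\varepsilon d/L$, where $L$ bounds the number of blocks per mode. Let $\pi_{k,a}$ be the sizes of the remaining blocks, normalized so that $\sum_a\pi_{k,a}=1$. For large $d$, we have $\dim\mathbb H_{k,a}\ge(1-2\varepsilon)\pi_{k,a}d$.

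Let $\mathbb O$ be the product of the orthogonal groups of these spaces $\mathbb H_{k,a}$, acting modewise and trivially on their complement. It fixes $\mathcal B^*$, preserves TT ranks and commutes with $\bar\sigma$. Define
$$w(\mathcal T)=\mathrm E\max_{O\in\mathbb O}\langle\mathcal Z,O\mathcal T\rangle .$$

Call a deterministic $\mathcal D$ a *template* if:

1. $\|\mathcal D\|\le M\sqrt d/2$;
2. its mode spans lie in $\mathbb U_k\oplus\mathbb V_k$, where $\mathbb V_k$ is spanned by boundedly many orthonormal vectors from the retained $\mathbb H_{k,a}$;
3. each $\mathcal D^{\langle k\rangle}$, compressed to $\mathbb A_k^\perp\times\mathbb B_k^\perp$, has rank at most $s$.

Elements of $\mathbb T$ have zero compressions. We claim that every template satisfies
$$\Gamma_{r+s}\ge2w(\bar\sigma\mathcal D)-\|\bar\sigma\mathcal D\|^2-o_{\mathrm P}(d).\tag{S.6}$$

To see this, take the Schur complement of the $\mathbb A_k\times\mathbb B_k$ block in $(\mathcal B^*+\mathcal D)^{\langle k\rangle}$. It differs from the compression by at most $2\|\mathcal D\|^2/\lambda_*=o(\sqrt d)$. So each separation is within $o(\sqrt d)$ of rank $r+s$. By Oseledets (2011, Theorem 2.2), if the separations of a tensor are within $\epsilon_k$ of rank $m$, then the tensor is within $(\sum_k\epsilon_k^2)^{1/2}$ of TT rank $m$. This gives $\mathcal B_0$ of TT rank at most $r+s$ within $o(\sqrt d)$ of $\mathcal B^*+\mathcal D$. After a modewise projection, its mode spans lie in $\mathbb U_k\oplus\mathbb V_k$.

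By invariance of $\mathcal Z$, the maximizer $O$ of $\langle\mathcal Z,O\bar\sigma\mathcal D\rangle$ can be chosen Haar distributed, using independent randomization to break ties. A uniform unit vector in a retained $\mathbb H_{k,a}$ has entries $O(\sqrt{\log d/d})$ with probability tending to one. On that event $\mu(O\mathcal B_0)=O(\log d)$, and (S.2) gives $\|O\mathcal B_0\|_\infty\le\xi$. Thus $O\mathcal B_0-\mathcal B^*\in\mathbb D_{r+s}$, and (S.6) follows from (S.1) and concentration.

We bound $w$ by Lemma B.2, which assigns a *level* to each basis vector $e$ of $\mathbb V_k$ and defines an array $\mathcal T[e]$.

*The tangent part.* Choose a basis $(\phi_{k,a,j})_j$ of $\mathbb L_k$ whose image under $S_{k,a}$ is orthonormal. Choose orthonormal vectors $e_{k,a,j}\in\mathbb H_{k,a}$ of level one. With $e_{k,a,j}$ placed in mode $k$, let
$$\mathcal D^0=\sum_{k,a,j}\sqrt{\pi_{k,a}d}\;e_{k,a,j}\otimes\phi_{k,a,j}\in\mathbb T .$$
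Then $\|\bar\sigma\mathcal D^0\|^2=f(r)d$, and these vectors contribute at least $\sqrt{1-2\varepsilon}\,f(r)d$ in Lemma B.2. With (S.6) and Section A.2, this proves $\Lambda_r/d\to f(r)$.

*The excess part.* Below we construct $\mathcal D^1$ on further basis vectors, satisfying conditions 2 and 3. The tensor $\mathcal T^1=\bar\sigma\mathcal D^1$ will have norm one, be orthogonal to $\bar\sigma\mathcal D^0$, and have $\mathcal T^1[e]=0$ at level one. Suppose that it satisfies the hypothesis of Lemma B.2, and that
$$\sum_{k,a}\sqrt{\pi_{k,a}}\sum_{e\in\mathbb H_{k,a}}\|\mathcal T^1[e]\|\ge v .\tag{S.7}$$
Then $\mathcal D^0+v\sqrt d\,\mathcal D^1$ is a template once $M$ is large, uniformly in $\varepsilon$. Lemma B.2 and (S.6) give
$$\Gamma_{r+s}\ge(2\sqrt{1-2\varepsilon}-1)(f(r)+v^2)d-o_{\mathrm P}(d).$$
If the same $v$ works for all $\varepsilon$, it follows that $G_s\ge v^2-o_{\mathrm P}(1)$.

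Fix a large integer $n$. A *graded vector of exponent $\theta$* in $\mathbb H_{k,a}$ is a unit vector
$$\sum_{l=1}^n\sqrt{\delta_l(\theta)}\,e_l,\qquad\delta_l(\theta)=(l/n)^\theta-((l-1)/n)^\theta,$$
where $e_l$ has level $l$. Different graded vectors use different basis vectors.

*Proof of (3).* There are weights $x_{k,a}>0$ such that
$$\pi(a_1,\dots,a_K)=\bar\sigma^2_{a_1\dots a_K}\prod_kx_{k,a_k}$$
is a probability distribution with marginals $\pi_{k,\cdot}$. This is Sinkhorn scaling. Indeed, the function $\log\sum\bar\sigma^2\prod_kx_{k,a_k}-\sum_{k,a}\pi_{k,a}\log x_{k,a}$ is invariant under rescaling each $x_k$, and it diverges at the boundary of the product of simplices. It thus has a minimizer, where stationarity gives the marginals.

For $\alpha\in\{1,\dots,s\}$ at the two end modes, and $\alpha\in\{1,\dots,s\}^2$ at the others, let $u_{k,\alpha}=\sum_a\sqrt{x_{k,a}}\,u_{k,\alpha,a}$. Here $u_{k,\alpha,a}\in\mathbb H_{k,a}$ is graded with exponent $\theta_k$. Set
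$$\mathcal D^1=s^{-(K-1)/2}\sum_{\alpha_1,\dots,\alpha_{K-1}}u_{1,\alpha_1}\otimes u_{2,\alpha_1\alpha_2}\otimes\cdots\otimes u_{K,\alpha_{K-1}} .\tag{S.8}$$
This tensor has TT rank at most $s$, and $\|\mathcal T^1\|=1$. Every $\alpha_j$ occurs in two modes, so the orthogonality hypothesis of Lemma B.2 holds.

In a product of graded vectors over the modes other than $k$, the terms with all levels at most $l$ have squared norm $(l/n)^{1-\theta_k}$. Hence, if $e$ is the basis vector of level $l\ge2$ in $u_{k,\alpha,a}$,
$$\|\mathcal T^1[e]\|^2=\frac{\pi_{k,a}}{f_k(s)}\,\delta_l(\theta_k)\,\delta_{l-1}(1-\theta_k).$$
By Fatou's lemma, the limit inferior of the left side of (S.7) as $n\to\infty$ is at least
$$\sum_k\sqrt{f_k(s)}\int_0^1\sqrt{\theta_k(1-\theta_k)/t}\;\mathrm dt=2\sum_k\sqrt{f_k(s)\theta_k(1-\theta_k)} .$$
This proves (3). The integral is the functional (1.8) of Huang and Sellke (2023) for a pure model.

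*Proof of (5).* Let $K=3$ and $s=1$, and index the blocks of the three modes by $a,b,c$. All graded vectors now have exponent one. For positive weights to be chosen, let
$$u=\sum_a\sqrt{x_a}\,u_a,\qquad z=\sum_c\sqrt{y_c}\,z_c,$$
with $u_a\in\mathbb H_{1,a}$ and $z_c\in\mathbb H_{3,c}$ graded.

The spaces $u\otimes\mathbb U_3$, $\mathbb U_1\otimes z$ and $\mathbb R\,u\otimes z$ have dimensions $n_1=n_2=r$ and $n_3=1$. Their images under $S_{2,b}$ are mutually orthogonal. In the $j$th space, choose a basis $(\phi_{b,j,i})_i$ with orthonormal image. With graded vectors $g_{b,j,i}\in\mathbb H_{2,b}$ placed in mode two, set
$$\mathcal D^1=\sum_{j=1}^3\sum_b\sum_{i=1}^{n_j}\sqrt{\frac{\pi_{2,b}}{3n_j}}\;g_{b,j,i}\otimes\phi_{b,j,i}.$$
Both compressions have rank at most one. The three parts $j=1,2,3$ of $\mathcal T^1$ are orthogonal, and each has squared norm $1/3$.

Let $A_a$ and $B_a$ be the squared norms of parts 1 and 3 restricted to block $a$ of mode one. We choose the weights so that
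$$A_a+B_a=\tfrac23\pi_{1,a},\tag{S.9}$$
and symmetrically in mode three. To do so, let $J_{b,j}$ be the Gram matrix of the image under $S_{2,b}$ of a basis of the $j$th space, formed from $u$, $z$ and fixed orthonormal bases of $\mathbb U_1$ and $\mathbb U_3$. Consider
$$\sum_{b,j}\frac{\pi_{2,b}}{3n_j}\log\det J_{b,j}-\frac23\sum_a\pi_{1,a}\log x_a-\frac23\sum_c\pi_{3,c}\log y_c .$$
This function is invariant under rescaling $x$ or $y$. On the simplices its first sum is bounded, so it has a minimizer with positive coordinates. The matrices $J_{b,1}$ and $J_{b,3}$ are linear in $x$, while $J_{b,2}$ does not involve $x$. Applying $x_a\partial_{x_a}$ therefore gives $A_a+B_a-\frac23\pi_{1,a}$, which vanishes at the minimizer.

Let $e$ have level $l\ge2$. If $e$ belongs to $g_{b,j,i}$, then
$$\|\mathcal T^1[e]\|^2=\frac{\pi_{2,b}}{3r\,n^2}\quad(j=1,2),\qquad\|\mathcal T^1[e]\|^2=\frac{\pi_{2,b}(2l-3)}{3n^3}\quad(j=3).$$
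For fixed $b$ and $l$ these arrays are orthogonal. For different $j$ this holds because they lie in different joint eigenspaces of $\Pi_1$ and $\Pi_3$. Within $j=1$ or $j=2$, it holds because restriction to one level multiplies all inner products by $1/n$.

If $e$ belongs to $u_a$, it is the only vector of its level in $\mathbb H_{1,a}$, and
$$\|\mathcal T^1[e]\|^2=A_a/n^2+B_a(2l-3)/n^3 .$$

Put $\omega=\int_0^1\sqrt{2t}\,\mathrm dt=2\sqrt2/3$, and let $n\to\infty$. Mode two contributes $(2\sqrt r+\omega)/\sqrt3$ to (S.7). By concavity and (S.9), mode one contributes
$$\sum_a\sqrt{\pi_{1,a}}\int_0^1\sqrt{A_a+2B_at}\,\mathrm dt\ \ge\ \sum_a\sqrt{\pi_{1,a}}\,\frac{A_a+\omega B_a}{\sqrt{A_a+B_a}}=\frac{1+\omega}{\sqrt6}.$$
Mode three is symmetric. The total is at least $(6\sqrt r+5\sqrt2+4)/\sqrt{27}$. ∎

### A.4 Proof of Theorem 3.1

By Proposition 3.3, $\mathrm P(\hat r_\kappa<r)\to0$ for any fixed $\kappa$. It remains to compare $G_s$ with $2\nu$.

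(a) Write the right side of (4) as $sU(\gamma)$. Here $2\nu/s=2s+4r+4$, and
$$U(1/4)=2s+\tfrac83r+8=2\nu/s-\tfrac43(r-3).$$
This settles $r\ge4$. For $r=3$, we have $U'(1/4)=8(s-8/3)$, which is nonzero because $s$ is an integer. So some $\gamma$ near $1/4$ gives $sU(\gamma)<2\nu$. A union bound over $s\le R-r$ completes the proof.

(b) If $K=3$, take $s=1$. The right side of (5) is $(150+100\sqrt2)/27>10$ for $r=1$, and $(258+88\sqrt2)/27>14$ for $r=2$.

If $K=4$, take $s=(2r+1)^3$, $\theta_1=\theta_4=\theta=s^{-1/3}/4$ and $\theta_2=\theta_3=1/2-\theta$. The square root of the right side of (3) is
$$4\sqrt{s\theta(1-\theta)}+2s\sqrt{1-4\theta^2}\ \ge\ \sqrt3\,s^{1/3}+2s-\tfrac12s^{1/3}\ >\ 2s+s^{1/3}.$$
Its square exceeds $4s^2+4s^{4/3}=4s^2+8rs+4s=2\nu$.

If $K\ge5$, take $s=6r$ and $\theta_k=f_k(s)/f(s)\le1/3$. The right side of (3) is at least $\frac83f(s)$, which exceeds $2f(s)+4(K-2)rs=2\nu$. ∎

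### A.5 Proof of Theorem 3.2

Since $\nu_1\ne\nu_2$, Cauchy–Schwarz gives $(\sum_k\sqrt{\nu_k})^2<K\nu$. So $K$ is sufficient by (1). For large $K$, taking $\zeta=1/\log K$ in (2) gives
$$\kappa_K\le\log K+2\log\log K+O(1).$$

For the lower bound, let every entry of $\mathcal B^*$ equal $d^{-1/2}$. Then $r=1$, there is one block per mode, and $\bar\sigma$ is constant. Let $\mathcal T^1$ come from (S.8) with $n=1$.

For $O,O'\in\mathbb O$, let $R_k$ be the matrix of inner products between the two rotated bases of $\mathbb V_k$. Put
$$\rho(O,O')=\sum_{k=2}^{K-1}\big(1-\|R_k\|^2/s^2\big).$$
The inner product $\langle O\mathcal T^1,O'\mathcal T^1\rangle$ is $s^{-(K-1)}$ times a matrix product whose factors are rearrangements of the $R_k$. Therefore
$$\langle O\mathcal T^1,O'\mathcal T^1\rangle\le\prod_{k=2}^{K-1}\frac{\|R_k\|}{s}\le e^{-\rho(O,O')/2}.$$

Fix $O'$ and $0<t<(K-2)/6$, and let $O$ be Haar distributed. Its bases in the middle modes can be written as $Y_k(Y_k^\top Y_k)^{-1/2}$, with $Y_k$ Gaussian of size $(d-1)\times s^2$. They are independent of the event that all $\|Y_k\|_{\rm op}^2\le2d$, whose probability tends to one.

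On that event, $\rho\le t$ forces the components of the $Y_k$ orthogonal to the fixed bases to have total squared norm at most $2ds^2t$. That total is chi-squared with $N=(K-2)s^2(d-1-s^2)$ degrees of freedom. Since $\mathrm P(\chi^2_N\le x)\le(ex/N)^{N/2}$, for large $d$ we get
$$\mathrm P(\rho\le t)\le2\big(6t/(K-2)\big)^{N/2}.$$
The size of a maximal family with pairwise $\rho>t$ is at least the reciprocal of this bound. Sudakov–Fernique comparison with independent $N(0,1-e^{-t/2})$ variables gives $w(\mathcal T^1)\ge(v-o(1))\sqrt d$, where
$$v^2=(K-2)s^2(1-e^{-t/2})\log\frac{K-2}{6t}.$$
Applying (S.6) to $v\sqrt d\,\mathcal D^1$ gives $G_s\ge v^2-f(1)-o_{\mathrm P}(1)$. As $s\to\infty$ we have $\nu\sim(K-2)s^2$, so
$$\kappa_K\ge(1-e^{-t/2})\log\frac{K-2}{6t}.$$
Taking $t=2\log\log K$ completes the proof. ∎

## B Technical Lemmas

**Lemma B.1.** *For each mode $k$, let $\mathbb R^d$ be an orthogonal sum of boundedly many subspaces, with projectors $P_{k,a}$ and dimensions $d_{k,a}$. For fixed $m$, uniformly over tensors with mode ranks at most $m$,*
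$$\langle\mathcal Z,\mathcal T\rangle\le\sum_{k,a}\sqrt{d_{k,a}}\,\|P_{k,a}\mathcal T_{(k)}\|_*+o_{\mathrm P}(\sqrt d)\,\|\mathcal T\| .$$

*Proof. Step I: Interpolation.* Let $\|\mathcal T\|=1$ and write $\mathcal T=(X_1\otimes\cdots\otimes X_K)\mathcal C$. Here $X_k$ is block diagonal, and its block $X_{k,a}$ has $\min(m,d_{k,a})$ orthonormal columns. Let $\Sigma_{k,a}$ be the $a$th diagonal block of $\mathcal C_{(k)}\mathcal C_{(k)}^\top$, so that $\|P_{k,a}\mathcal T_{(k)}\|_*=\operatorname{tr}\Sigma_{k,a}^{1/2}$.

The core $\mathcal C$ ranges over a sphere of bounded dimension, and both sides are $O_{\mathrm P}(\sqrt d)$-Lipschitz in it. By a finite net and concentration, it suffices to fix $\mathcal C$ and bound $\mathrm E\max_XF(X)$, where $F(X)=\langle\mathcal Z,\mathcal T\rangle$. With independent standard Gaussian matrices $Y_{k,a}$, let
$$F_0(X)=\sum_{k,a}\langle Y_{k,a},X_{k,a}\Sigma_{k,a}^{1/2}\rangle .$$
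Since $\mathrm E\|Y_{k,a}\|_{\rm op}\le\sqrt{d_{k,a}}+\sqrt m$, it is enough to show $\mathrm E\max F\le\mathrm E\max F_0+o(\sqrt d)$.

Restrict $X$ to an $\varepsilon$-net $\Theta$ of size $e^{O(d)}$, at a cost of $C\varepsilon\sqrt d$. Let
$$\varphi(t)=\mathrm E\log\sum_{X\in\Theta}\exp\big\{\beta\sqrt d\,(\sqrt t\,F+\sqrt{1-t}\,F_0)+H\big\},$$
where the independent perturbation $H$ is defined in Step II. Let $\mathrm G$ average over independent Gibbs samples $X^1,X^2,X^3$, and let $R_k=(X_k^1)^\top X^2_k$ act on mode $k$. Gaussian integration by parts gives
$$\varphi'(t)=\frac{\beta^2d}{2}\,\mathrm{EG}\Big\langle\mathcal C,\Big(I-\prod_kR_k-\sum_k(I-R_k)\Big)\mathcal C\Big\rangle .$$
The symmetric parts $\bar R_k$ are commuting contractions. Hence $I-\prod_k\bar R_k\preceq\sum_k(I-\bar R_k)$, and
$$\varphi'(t)\le\beta^2d\sum_k\mathrm{EG}\|R_k-R_k^\top\|_{\rm op}.\tag{S.10}$$

*Step II: Perturbation.* We derive Ghirlanda–Guerra identities by the method of Panchenko (2013, Chapter 3). An entry of $R_k-R_k^\top$ has the form
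$$A(X,X')=\langle x,y'\rangle-\langle y,x'\rangle,$$
where $x,y$ are two columns of $X_k$. Each of the boundedly many kernels $J=A$ and $J=A^2$ vanishes on the diagonal. Each can be written as $\langle\Phi(X),\Psi(X')\rangle$ with bounded vectors: take $\Phi=(x,y)$ and $\Psi=(y,-x)$, or their tensor squares.

Let $\tau=d^{0.45}$. Let $H$ be the sum over these kernels of independent terms $\tau\langle g,\Psi(X)+\lambda\Phi(X)\rangle$, with $g$ standard Gaussian and $\lambda$ uniform on $[0,d^{-0.1}]$. Then $\mathrm E\max_\Theta|H|=o(d)$. In this step and the next we condition on the variables $\lambda$, and $o(1)$ denotes a term whose mean absolute value over them tends to zero, uniformly in $t$.

Fix a kernel, and put $L(X)=\langle g,\Phi(X)\rangle/\tau$ and $J_{ij}=J(X^i,X^j)$. For a bounded function $b$ of $(X^1,X^2)$, integration by parts gives
$$\mathrm{EG}[b\,L(X^1)]=\mathrm{EG}[b\,(J_{12}-2J_{13})]+O(|\lambda|).\tag{S.11}$$

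We next show that $L$ concentrates. Let $\psi(\lambda)$ be $\tau^{-2}$ times the log-partition function, and let $\bar\psi=\mathrm E\psi$. Then
$$\psi'=\mathrm GL,\qquad\psi''=\tau^2\mathrm G(L-\mathrm GL)^2 .$$
By (S.11), $|\bar\psi'|\le C$ on $[-1,1]$. Integrating $\bar\psi''$ shows that $\mathrm{EG}(L-\mathrm GL)^2=o(1)$. The Poincaré inequality gives $\mathrm E|\psi-\bar\psi|\le Cd^{-0.4}$. By convexity, with $\delta=d^{-0.2}$,
$$\mathrm E|\psi'(\lambda)-\bar\psi'(\lambda)|\le\bar\psi'(\lambda+\delta)-\bar\psi'(\lambda-\delta)+Cd^{-0.4}/\delta ,$$
and the right side averages to $O(d^{-0.1})$. Thus $\mathrm{EG}|L-\mathrm{EG}L|=o(1)$. Using (S.11) with $b=1$ and $b=J_{12}$, we conclude that
$$2\,\mathrm{EG}[J_{12}J_{13}]=\mathrm{EG}[J_{12}^2]+(\mathrm{EG}J_{12})^2+o(1).\tag{S.12}$$

*Step III: Symmetry.* Put $a=A_{12}$, $b=A_{23}$ and $c=A_{31}$. Antisymmetry and (S.12) with $J=A$ give $\mathrm{EG}(a+b+c)^2=o(1)$. Now consider Heron's identity,
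$$2(a^2b^2+b^2c^2+c^2a^2)-a^4-b^4-c^4=(a+b+c)(b+c-a)(c+a-b)(a+b-c).$$
The right side has mean $o(1)$. By (S.12) with $J=A^2$, the left side has mean $3(\mathrm{EG}\,a^2)^2+o(1)$. Hence $\mathrm{EG}\,A_{12}^2=o(1)$.

By (S.10), $\varphi(1)\le\varphi(0)+o(d)$. Consequently,
$$\mathrm E\max_\Theta F\le\mathrm E\max F_0+\frac{\log|\Theta|}{\beta\sqrt d}+o(\sqrt d).$$
Let $d\to\infty$, then $\beta\to\infty$, then $\varepsilon\to0$. ∎

For the second lemma, use the setting of Section A.3. Give each basis vector $e$ of $\mathbb V_k$ an integer level $l(e)\ge1$, and give $\mathbb F_k$ level zero. Write $\mathbb H(e)$ for the space $\mathbb H_{k,a}$ containing $e$. For $\mathcal T\in\bigotimes_k(\mathbb F_k\oplus\mathbb V_k)$, define $\mathcal T[e]$ by contracting $\mathcal T$ with $e$ and keeping only the product terms whose highest level is exactly $l(e)-1$.

**Lemma B.2.** *Suppose that $\mathcal T[e]\perp\mathcal T[e']$ for distinct $e,e'$ of the same level in the same space. Then*
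$$w(\mathcal T)\ge\sum_e\sqrt{\dim\mathbb H(e)}\;\|\mathcal T[e]\|-O(\|\mathcal T\|).$$

*Proof.* We choose the images $Oe$ one at a time, in order of nondecreasing level. When $e$ is reached, $O\mathcal T[e]$ is already determined. Let $\mathbb H'(e)$ be the orthogonal complement in $\mathbb H(e)$ of the images chosen there so far. If $\mathcal T[e]=0$, choose any unit vector of $\mathbb H'(e)$ without looking at $\mathcal Z$.

Otherwise, put $\mathcal P_e=O\mathcal T[e]/\|\mathcal T[e]\|$, and reveal the projection of $\mathcal Z$ onto $\mathbb S_e=\mathbb H'(e)\otimes\mathcal P_e$. Define the unit vector $Oe$ by writing this projection as $\chi_e\,Oe\otimes\mathcal P_e$, with $\chi_e>0$.

The space $\mathbb S_e$ is determined by the past. It is also orthogonal to each earlier $\mathbb S_{e'}$:

- If $\mathbb H(e)=\mathbb H(e')$, then $\mathcal P_e\perp\mathcal P_{e'}$, either by hypothesis or because the levels differ.
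- If the mode is the same but the blocks differ, then $\mathbb H(e)\perp\mathbb H(e')$.
- If the modes differ, then in the mode $k$ of $e$ the array $\mathcal P_{e'}$ involves only $\mathbb F_k$ and earlier images, which are orthogonal to $\mathbb H'(e)$.

By successive Gaussian conditioning, $\chi_e$ has a chi distribution with $\dim\mathbb H(e)-O(1)$ degrees of freedom. The unrevealed part of $\mathcal Z$ has conditional mean zero, while $O\mathcal T$ depends only on the revealed part. Therefore
$$\mathrm E\langle\mathcal Z,O\mathcal T\rangle=\sum_e\mathrm E\chi_e\,\|\mathcal T[e]\| .$$
Since $\mathrm E\chi_e=\sqrt{\dim\mathbb H(e)}-O(1)$, the lemma follows. ∎
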